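# Lower Bounds for Plateau Schedules in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaheer et al. (2018) proved that ADAM and YOGI, without momentum and with suitable constant parameters, reach expected squared gradient norm $O(1/b)$ on smooth nonconvex problems, where $b$ is the minibatch size. Their experiments also cut the learning rate whenever performance has not improved for $P$ steps, a rule known as ReduceLROnPlateau. We show that this rule does not lower the worst-case floor, even when it observes the exact objective. For each initial learning rate, momentum and minibatch size, we construct a single problem on which every iterate has squared gradient norm $\Omega(1/b)$, for every patience $P$, every decay factor and every sequence of minibatches. Returning to the best iterate at each cut changes the answer. Under the parameter conditions of Zaheer et al., with no momentum, bounded noise and a suitable improvement threshold, the floor drops to $O(\log P/(bP)+1/b^2)$ for large $P$. We prove that the first term, including the logarithm, is necessary. For SGD the second term is absent and the bounds match.

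## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{s\sim\mathbb P}[\ell(x,s)], \tag{1}$$

with a smooth loss $\ell$ that need not be convex. Zaheer, Reddi, Sachan, Kale and Kumar [1] analyzed ADAM and their method YOGI on (1) with a constant learning rate and no momentum. After $T$ steps with minibatch size $b$, a random iterate has expected squared gradient norm $O(1/T+1/b)$. To reach accuracy $\delta$, they take $b=\Theta(1/\delta)$.

The method in their experiments has one more component. It monitors a validation metric, and multiplies the learning rate by a factor $\rho<1$ whenever the best value has stood for $P$ steps. They recommend $\rho=1/2$ and a patience $P$ of five to ten thousand steps. One would expect this rule to improve on the $1/b$ term. If noise stalls progress, the rule lowers the learning rate, which reduces the effect of the noise and lets progress resume. A long patience should guard against false alarms.

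We show that this reasoning fails. Noise can carry the iterate uphill through a nonconvex region that it cannot descend again. After a few cuts the method does make progress, but the rule compares it with a record set before the climb, and keeps cutting. A longer patience allows more time to recover, but it lengthens the climb in the same proportion.

**Contributions.** We study the rule with exact evaluations of $f$ and no minimum learning rate.

- We prove an $\Omega(1/b)$ lower bound for ADAM, YOGI and SGD, with or without momentum (Theorem 1). It holds for all time and on every sample path. The hard problem does not depend on the patience or the decay factor. Thus, for a fixed initial learning rate, the plateau rule cannot reduce the minibatch size $\Theta(1/\delta)$ of [1].
- We show that for every prescribed sequence of minibatch sizes and every fixed patience, the rule leaves a positive floor on some problem (Corollary 2). It therefore destroys the convergence that increasing minibatches provide at a constant learning rate.
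- We analyze the variant that returns to the best iterate at each cut. Without momentum and with bounded noise, we determine the dependence of its floor on large $P$ to be $\log P/P$, apart from a term of order $1/b^2$ that vanishes for SGD (Theorems 3 and 4). The upper bound uses the parameter conditions of [1] and a suitable improvement threshold.

**Related Work.** Reddi et al. [2] showed that ADAM can fail because its preconditioner biases the update. Dereich et al. [3] bound the resulting distance to the minimizer by $O(1/b)$ on strongly convex problems. Our lower bounds have a different cause and also apply to SGD.

The closest construction is that of Drori and Shamir [4]. The idea of letting noise lift the iterate onto higher flat regions, to pay for a constant slope in another direction, is theirs. So is the use of fresh coordinates, which we borrow for Theorem 4. Their bounds concern a finite horizon, in a dimension that grows with it. Theorem 1 reuses a fixed set of coordinates indefinitely, by a mechanism modeled on noise-driven ratchets in physics [5].

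Geometric decay at prescribed times is well understood [6, 7]. Among data-driven rules, Pesme et al. [8] show that Pflug's gradient-based test fails on quadratics. Dereich et al. [9] prove convergence of a different loss-based rule on a class of quadratics. Lewkowycz [10, Appendix B.3] observed repeated plateau cuts following a rise in the loss on CIFAR-10, although final performance there was good. Undoing unsuccessful steps when cutting the learning rate is an old heuristic [11]. We know of no earlier worst-case analysis of the patience-based rule on nonconvex problems.

**Notation.** Squares, square roots and quotients of vectors are taken coordinatewise. The norm $\|\cdot\|$ is Euclidean, and $\mathbb E_t$ is expectation given the samples drawn before step $t$.

## 2 Preliminaries

We use the assumptions of [1]. A *problem* consists of a loss, a distribution and a starting point $x_1$ such that:

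- each $\ell(\cdot,s)$ has an $L$-Lipschitz gradient, and $\|\nabla\ell(x,s)\|_\infty\le G$;
- $\mathbb E\|\nabla\ell(x,s)-\nabla f(x)\|^2\le\sigma^2$ for all $x$;
- $f$ has a minimizer $x^*$, and $f(x_1)-f(x^*)\le\Delta$.

**Definition 1.** *A problem has bounded noise if $\|\nabla\ell(x,s)-\nabla f(x)\|\le\sigma$ for all $x$ and $s$.*

A point is $\delta$-accurate if $\|\nabla f(x)\|^2\le\delta$. Let $g_t$ be the average gradient at $x_t$ over $b$ independent samples. Starting from $m_0=v_0=0$, both methods update

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad x_{t+1}=x_t-\eta_t\frac{m_t}{\sqrt{v_t}+\epsilon}, \tag{2}$$

where $\beta_1\in[0,1)$, $\beta_2\in[0,1]$, $\epsilon>0$, and

$$v_t=\begin{cases}\beta_2v_{t-1}+(1-\beta_2)g_t^2&\text{(ADAM)},\\ v_{t-1}-(1-\beta_2)\,\mathrm{sign}(v_{t-1}-g_t^2)\,g_t^2&\text{(YOGI)}.\end{cases}$$

The case $\beta_2=1$ is SGD with learning rate $\eta_t/\epsilon$ and momentum $\beta_1$. For an initial learning rate $\eta$, put

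$$\kappa=\min\Big\{\frac{L\eta}{\epsilon},\frac12\Big\},\qquad \nu=\frac{\sqrt{1-\beta_2}}{\epsilon},\qquad \chi=1+\frac{\sqrt2\,G}{\epsilon}.$$

For SGD we have $\nu=0$, and $\chi$ may be replaced by $1$ throughout. Our upper bounds use the conditions of [1, Theorem 1]:

$$\beta_1=0,\qquad \eta\le\frac{\epsilon}{2L},\qquad 1-\beta_2\le\frac{\epsilon^2}{16G^2}. \tag{3}$$

## 3 Algorithms

Algorithm 1 describes the plateau rule (Section 3.1) and its variant with rewinding (Section 3.2). Patience is counted in gradient steps. All results hold for both ADAM and YOGI, and the proofs are in the Appendix.

> **Algorithm 1** PLATEAU
>
> **Input:** $x_1$, learning rate $\eta_1=\eta$, factor $\rho\in(0,1)$, threshold $\theta\ge0$, evaluation interval $h\ge1$, patience $P$ (a positive multiple of $h$).
>
> Set $x^{\rm best}=x_1$ and $\mathrm{count}=0$. **For** $t=1,2,\dots$:
>
> 1. Compute $x_{t+1}$ by (2). Increment $\mathrm{count}$ and set $\eta_{t+1}=\eta_t$.
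> 2. *(Record.)* If $h$ divides $t$ and $f(x_{t+1})<f(x^{\rm best})-\theta$, set $x^{\rm best}=x_{t+1}$ and $\mathrm{count}=0$.
> 3. *(Cut.)* If $\mathrm{count}=P$, set $\eta_{t+1}=\rho\eta_t$ and $\mathrm{count}=0$. *With rewinding,* also set $x_{t+1}=x^{\rm best}$.

*Stage* $k\ge0$ consists of the steps taken with learning rate $\rho^k\eta$. We write $a_k=\rho^k\eta/\epsilon$. Every stage that is reached lasts at least $P$ steps.

### 3.1 The Plateau Rule

Our main result places no restriction on the learning rate, the momentum or the level of adaptivity.

**Theorem 1.** *Let $L,G,\sigma,\eta,\epsilon>0$, $\beta_1\in[0,1)$ and $b\ge1$. There is a problem with bounded noise, with $\mathbb P$ uniform on $n$ points, and with*

$$n=\Big\lceil\frac{96\,b}{(1-\beta_1)^2\kappa}\Big\rceil,\qquad d=(n+1)\Big\lceil\frac{4\sigma^2}{\min\{G,\epsilon\}^2}\Big\rceil,\qquad f(x_1)-f(x^*)\le\frac{\eta\sigma^2}{10\,\epsilon b},$$

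*that has the following property. Run Algorithm 1 without rewinding, with any $\beta_2,\rho,\theta,h,P$ and any sequence of minibatches of size $b$. Then $f(x_t)>f(x_1)$ for all $t\ge2$, and every $x$ in the convex hull of the iterates satisfies*

$$\|\nabla f(x)\|^2\ \ge\ \frac{(1-\beta_1)^3}{2304}\cdot\frac{\kappa\sigma^2}{b}.$$

The problem contains $n$ staircases, one for each sample. Drawing a sample pushes its coordinate up at least one stair. The slope of the sampled loss vanishes at each stair when that sample is absent, so the coordinate never slides back past it. One further coordinate has a constant downward slope. The height gained in the first stages exceeds everything that this coordinate can lose under geometrically decaying learning rates, so no new record is ever set.

For comparison, we give an upper bound that separates the effect of the learning rate from the bias of the preconditioner. It refines the one-step estimate of [1].

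**Theorem 2.** *Assume (3). Let $\hat x_k$ be uniform among the first $P$ iterates of stage $k$. The bound*

$$\mathbb E\|\nabla f(\hat x_k)\|^2\le4\chi\Big(\frac{\Delta}{a_kP}+\frac{La_k\sigma^2}{b}+\frac{2\nu^2\sigma^4}{b^2}\Big)$$

*holds for $k=0$. With rewinding and $\theta>0$, every stage is reached and the bound holds for every $k$.*

Combining Theorem 1 with the case $k=0$ determines the floor of the plateau rule up to a constant multiple of $\chi$.

**Corollary 1.** *Assume (3), $b\ge\max\{\nu^2\sigma^2/\kappa,\ \eta\sigma^2/(10\epsilon\Delta)\}$ and $P\ge\epsilon\Delta b/(\eta\kappa\sigma^2)$. Without rewinding,*

$$\frac{1}{2304}\cdot\frac{\kappa\sigma^2}{b}\ \le\ \sup_{\text{problems}}\ \mathbb E\Big[\inf_{t\ge1}\|\nabla f(x_t)\|^2\Big]\ \le\ 16\chi\,\frac{\kappa\sigma^2}{b}.$$

The upper bound is attained before the first cut. In the worst case, all later stages together improve on it by at most a factor $O(\chi)$.

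Under (3), a constant learning rate and minibatch sizes $b_t\to\infty$ drive the time average of $\mathbb E\|\nabla f(x_t)\|^2$ to zero. This is the remedy proposed in [1], and it does not survive the plateau rule.

**Corollary 2.** *Fix the parameters of Theorem 1, together with $\rho$, $P$ and any sequence of minibatch sizes $b_1,b_2,\dots$, where $b_1=b$. There is a problem with bounded noise on which Algorithm 1 without rewinding satisfies, on every sample path,*

$$\inf_{t\ge1}\|\nabla f(x_t)\|^2\ \ge\ \frac{(1-\beta_1)^3(1-\rho)}{2304}\cdot\frac{\kappa\sigma^2}{b_1P}.$$

### 3.2 Rewinding

Rewinding discards the climb at each cut. For $\theta>0$, optimizing over $k$ in Theorem 2 already gives $O(1/P+1/\sqrt{bP}+1/b^2)$, with all other parameters fixed. Bounded noise gives a faster rate.

**Theorem 3.** *Assume (3), bounded noise, $P\ge1/\kappa$ and $0<\theta\le\sigma^2/(LbP)$. Put $N=1+\Delta/\theta$, and let $k$ be the least index with $La_k\le1/P$. With rewinding, stage $k$ ends within $P(N+k)$ steps of the start of the run. For any $p\in(0,1)$, with probability at least $1-p$ its last $P$ iterates satisfy*

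$$\frac1P\sum_t\|\nabla f(x_t)\|^2\le4\chi\left[\frac{\sigma^2}{bP}\Big(\frac1\rho+8+16\log\frac Np\Big)+\frac{128\,\nu^2\sigma^4}{b^2}\right].$$

Taking $\theta=\sigma^2/(LbP)$ and counting $bP(N+k)$ gradient evaluations gives the following.

**Corollary 3.** *Assume (3) and bounded noise, and fix $p$. With rewinding, suitable $b=\Theta(\delta^{-1/2})$ and $P=\Theta(\delta^{-1/2}\log(1/\delta))$ make the average in Theorem 3 at most $\delta$ with probability $1-p$, after $O(\delta^{-2}\log^2(1/\delta))$ gradient evaluations. For SGD, $b=1$ and $P=\Theta(\delta^{-1}\log(1/\delta))$ do the same.*

Up to logarithms, this is the complexity obtained in [1], with minibatches of size $\delta^{-1/2}$ in place of $\delta^{-1}$. The logarithm in Theorem 3 comes from a union bound over possible false alarms. Our second lower bound shows that no choice of threshold removes it.

**Theorem 4.** *Let $\beta_1=0$, and fix $L,G,\sigma,\Delta,\eta,\epsilon>0$, $b\ge1$ and $\rho\in(0,1)$. For every sufficiently large $P$ there is a problem with bounded noise on which Algorithm 1 with rewinding, for any $\beta_2,\theta,h$, satisfies*

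$$\Pr\left[\inf_{t\ge1}\|\nabla f(x_t)\|^2\ge\frac{\sigma^2\log P}{576\,bP}\right]\ge\frac12 .$$

**Discussion about Theoretical Results.** Consider SGD without momentum under (3) and bounded noise, with $\Delta\ge\eta\sigma^2/(10\epsilon b)$ and large $P$. The worst-case floor is $\Theta(\kappa\sigma^2/b)$ without rewinding. With rewinding and the best threshold, it is $\Theta(\sigma^2\log P/(bP))$ at a fixed confidence level above $1/2$.

Theorem 1 also extends to two common implementation choices (Appendix A). If the learning rate is never reduced below some $\eta_{\min}\le\eta$, the gradient bound holds for the first $2P\eta/\eta_{\min}$ steps. If the first record is taken at the first evaluation instead of at $x_1$, it holds for all time provided $h\ge7n/b$.

## 4 Discussion

A plateau rule treats the absence of a new record as evidence that the current learning rate is too large. On a nonconvex problem, it may only show that an earlier learning rate was too large. Rewinding removes this ambiguity, because each stage starts from the record that it must beat.

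These are worst-case results, and they do not show how often the failure occurs when training neural networks. Our upper bounds, like those of [1], exclude momentum. We do not claim that the factor $\chi$ or the term $\nu^2\sigma^4/b^2$ is sharp. The exact dependence on $P$ under bounded variance alone, with rewinding, remains open.

# Appendix

Throughout, $\alpha_t=\eta_t/\epsilon$, and we write the update as

$$x_{t+1}=x_t-\alpha_tD_tm_t,\qquad D_t=\mathrm{diag}\big(\epsilon/(\sqrt{v_t}+\epsilon)\big). \tag{4}$$

Lemmas 1–3 are proved in Appendix E.

## A Proof of Theorem 1 and Corollary 2

We construct a problem on $\mathbb R^{n+1}$ with $\|\nabla\ell\|_\infty\le2\sigma$, and analyze (4) for arbitrary diagonal matrices $D_t$ with entries in $[1/3,1]$. Lemma 1 with $R=\lceil4\sigma^2/\min\{G,\epsilon\}^2\rceil$ then gives the theorem.

**Construction.** Write $\beta=\beta_1$ and $a=\eta/\epsilon$, and put

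$$\lambda=\frac{(1-\beta)\kappa}{2a},\quad w=\frac{(1-\beta)a\sigma}{6b},\quad \mu=\frac{\lambda w}{4}-\frac\sigma n,\quad r=\frac{b\lambda w^2}{8},\quad \gamma^2=\frac r{4a}=\frac{(1-\beta)^3\kappa\sigma^2}{2304\,b},$$

with $\gamma>0$. Then $n=\lceil8\sigma/(\lambda w)\rceil$, and

$$\lambda\le\frac L2,\qquad a\lambda\le\frac{1-\beta}4,\qquad \lambda w\le\frac\sigma{24},\qquad \frac{\lambda w}8\le\mu\le\frac{\lambda w}4 .$$

Define the staircase $H$ by $H(0)=0$ and $H'(z)=\lambda\,\mathrm{dist}(z,w\mathbb Z)$. The function $H(z)-\lambda wz/4$ has period $w$ and range $[-\lambda w^2/32,\lambda w^2/32]$.

For $x=(z,y)\in\mathbb R^n\times\mathbb R$, let $\Lambda(x)=\mu\sum_iz_i-\gamma y$ and $S=(n\mu^2+\gamma^2)/\lambda$. Let $\psi(u)$ equal $0$ for $u\ge0$, $u^2/(2S)$ for $-S\le u\le0$, and $-u-S/2$ for $u\le-S$. For $s$ uniform on $\{1,\dots,n\}$, set

$$\ell(x,s)=\sum_{i=1}^nH(z_i)-\sigma z_s-\gamma y+\psi(\Lambda(x)).$$

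With $U(z)=H(z)-\sigma z/n$, we have

$$f=\sum_iU(z_i)-\gamma y+\psi(\Lambda)=\sum_i\Big(H(z_i)-\frac{\lambda wz_i}4\Big)+\Lambda+\psi(\Lambda). \tag{5}$$

Let $u_*=\sigma/(n\lambda)\le w/8$. Start at $y=0$ and $z_i=u_*$ for all $i$.

On $[0,w]$, the function $U$ decreases up to $u_*$, increases up to $w-u_*$, and then decreases to $U(w)=\mu w>0>U(u_*)$. Also $U(z+w)=U(z)+\mu w$. Hence, for every integer $j$,

$$z\ge jw\quad\Longrightarrow\quad U(z)\ge U(u_*)+j\mu w. \tag{6}$$

**The assumptions hold.** Both $\sum_iH(z_i)$ and $\psi\circ\Lambda$ have $\lambda$-Lipschitz gradients, so $\ell$ is $L$-smooth. Since $0\le H'\le\lambda w/2$, $-1\le\psi'\le0$ and $\gamma\le\sigma$, every partial derivative of $\ell$ is at most $2\sigma$ in absolute value. The noise has squared norm $\sigma^2(1-1/n)$ for every sample.

By (5), the minimum of $f$ is $-n\lambda w^2/32-S/2$, attained at $z_i=w/4$ and large $y$. Since $f(x_1)\le0$ and $n\le9\sigma/(\lambda w)$,

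$$f(x_1)-f(x^*)\le\frac{n\lambda w^2}{16}+\frac{\gamma^2}{2\lambda}\le\Big(\frac9{96}+\frac1{2304}\Big)\frac{a\sigma^2}b\le\frac{a\sigma^2}{10b}.$$

**The climb.** Call a step *active* if its minibatch has size $b$ and $\alpha_t\ge a/2$. Let $\tau_t$ be the number of active steps before step $t$.

Suppose that $\Lambda\ge0$ at $x_1,\dots,x_{t-1}$, so that $\psi$ has contributed nothing to the gradients so far. If sample $i$ occurs $N$ times in an active minibatch, the gradient in $z_i$ is $H'(z_i)-\sigma N/b$. The effective step is at least $a/6$, and

$$\frac a6(1-\beta)\frac{\sigma N}b=Nw.$$

Apply Lemma 2 with $j=0$, counting no advance at inactive steps. It shows that $z_{t,i}\ge j_{t,i}w$, where $j_{t,i}$ counts the occurrences of $i$ in active minibatches before step $t$. Note that $\sum_ij_{t,i}=b\tau_t$.

The gradient in $y$ has been $-\gamma$, so $y_t\le\gamma\sum_{u<t}\alpha_u$. Using (5), (6), $\psi\ge0$ and $\mu wb\ge r$, we get

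$$\min\{\Lambda(x_t),\ f(x_t)-f(x_1)\}\ \ge\ r\tau_t-\gamma^2\sum_{u<t}\alpha_u. \tag{7}$$

**No record is set.** We use induction on $t$, starting from $\Lambda(x_1)\ge0$. If no record has been set, then $\alpha_u=a\rho^{\lfloor(u-1)/P\rfloor}$ for $u<t$. Let $J\ge1$ be the number of integers $k\ge0$ with $\rho^k\ge1/2$. Then $\tau_t=\min\{t-1,JP\}$ and $\sum_k\rho^k\le J/(1-\rho^J)\le2J$. It follows that

$$\sum_{u<t}\alpha_u\le2a\tau_t. \tag{8}$$

The right side of (7) is therefore at least $r\tau_t/2$, which is positive for $t\ge2$. This closes the induction. All iterates lie in the half-space $\Lambda\ge0$, on which $\partial f/\partial y=-\gamma$. This proves Theorem 1. $\square$

**Proof of Corollary 2.** Use the same construction with $\gamma^2=(1-\rho)r/(4aP)$. Decreasing $\gamma$ preserves the assumptions. The first step is active, so $\tau_t\ge1$ for $t\ge2$. Without records, $\sum_u\alpha_u\le aP/(1-\rho)$. The right side of (7) is thus at least $3r/4$, and the same induction applies. $\square$

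**A minimum learning rate.** For $t-1\le P$, (8) is unchanged. For $P<t-1\le2P\eta/\eta_{\min}$, its left side increases by at most $2aP\le2a\tau_t$. The right side of (7) remains nonnegative, which suffices.

**A first record at $t_0=h+1$.** Without later records, stage $0$ lasts $h+P$ steps. Both (8) and $\sum_{t_0\le u<t}\alpha_u\le2a(\tau_t-\tau_{t_0})$ hold, so $\Lambda\ge0$ as before.

Every gradient in $z_i$ is at most $\lambda w/2$, and hence so is its momentum. Lemma 2 therefore applies from time $t_0$, with the integer $j$ for which $w/2\le z_{t_0,i}-jw<3w/2$. It gives

$$\sum_i(z_{t,i}-z_{t_0,i})\ge wb(\tau_t-\tau_{t_0})-\tfrac32nw.$$

By the second expression in (5),

$$f(x_t)-f(x_{t_0})\ge\frac r2(\tau_t-\tau_{t_0})-\frac7{16}n\lambda w^2=\frac r2\Big(\tau_t-\tau_{t_0}-\frac{7n}b\Big).$$

At every later evaluation, $\tau_t-\tau_{t_0}\ge h\ge7n/b$. By induction, no later record is set.

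## B Proof of Theorem 2

Put $V=\sigma^2/b$. Take conditional expectations in Lemma 3, and use $\nu\sqrt{Q_t}\,V\le Q_t/8+2\nu^2V^2$. For a step in stage $k$, before any rewinding, this gives

$$\mathbb E_t[f(x_{t+1})]\le f(x_t)-\frac{a_k}{4\chi}\|\nabla f(x_t)\|^2+a_k\big(La_kV+2\nu^2V^2\big).$$

Summing over the first $P$ steps proves the claim for $k=0$.

If $\theta>0$, there are at most $\Delta/\theta$ records, and a record or a cut occurs at least once every $P$ steps. Stage $k$ therefore starts at a bounded stopping time. With rewinding, it starts at $x^{\rm best}$, where $f\le f(x_1)$. Summing over its first $P$ steps gives the same bound. $\square$

## C Proof of Theorem 3

By the end of stage $k$ there have been at most $\Delta/\theta$ records and exactly $k+1$ cuts. This gives the bound on the number of steps. Write $a=a_k$ and $V=\sigma^2/b$. Since $P\ge1/\kappa$, we have $\rho/P\le La\le1/P$.

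Let $\xi_t=g_t-\nabla f(x_t)$. Hoeffding's lemma gives

$$\mathbb E_t\,e^{\langle u,\xi_t\rangle}\le e^{\|u\|^2V/2}$$

for any vector $u$ determined by the past. By [12, Theorem 3.5], an average of $b$ independent centered vectors of norm at most $\sigma$ satisfies $\Pr[\|\xi_t\|^2\ge zV]\le2e^{-z/2}$. Integrating this tail gives

$$\mathbb E_t\,e^{q\|\xi_t\|^2/V}\le1+\frac{2q}{1/2-q}\le e^{8q}\qquad(0\le q\le1/4).$$

Set $\omega=1/(16aV)$. In the notation of Lemma 3, Cauchy–Schwarz yields

$$\mathbb E_t\exp\big(\omega a\langle u_t,\xi_t\rangle+\omega ac_t\|\xi_t\|^2\big)\le\exp\big(\omega aQ_t/16+8\omega ac_tV\big).$$

Moreover, $8c_tV\le Q_t/8+B$, where $B=8LaV+128\nu^2V^2$. Lemma 3 now gives

$$\mathbb E_t\exp\Big(\omega\big[f(x_{t+1})-f(x_t)+aQ_t/4-aB\big]\Big)\le1. \tag{9}$$

Divide stage $k$ into *trials* at the times when the counter is reset. There are at most $N$ trials. Each starts at the current $x^{\rm best}$ and lasts at most $P$ steps. Within a trial, the running product of the exponentials in (9) is a nonnegative supermartingale. By optional stopping, Markov's inequality and a union bound, with probability at least $1-p$ every trial ends with this product at most $N/p$.

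The last trial has exactly $P$ steps. Its endpoint, before rewinding, is evaluated and is not a record, so $f$ falls by at most $\theta$ over this trial. On the event above,

$$\frac a4\sum_tQ_t\le\theta+aBP+16aV\log\frac Np .$$

Divide by $aP/4$, and use $Q_t\ge\|\nabla f(x_t)\|^2/\chi$, $\theta/(aP)\le V/(\rho P)$ and $La\le1/P$. $\square$

## D Proof of Theorem 4

The problem first forces the learning rate down to order $\sqrt{\log P/P}$. False alarms then keep the iterate on a linear slope forever. Constants in $O(\cdot)$ may depend on the fixed parameters, but not on $P,\theta,h$ or $\beta_2$. Put

$$c=\frac\sigma2,\qquad \gamma=\frac c{12}\sqrt{\frac{\log P}{bP}},\qquad \lambda=\frac L{20},\qquad e_k=\frac{a_kc}b,\qquad c_\rho=\frac{(\rho^{1/4}-\rho^{3/4})^2}4 .$$

Take $P$ large enough that $3\gamma\le c$. Let $K$ be the least $k\ge0$ with $c_\rho\lambda e_k<8\gamma$. Then $a_K=O(\gamma)$.

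**Construction.** Let $W$ be the union of the disjoint intervals $(\rho^{3/4}e_k,\rho^{1/4}e_k)$ for $0\le k<K$. Define $H(0)=0$ and $H'(z)=\lambda\,\mathrm{dist}(z,\mathbb R\setminus W)$. This function has three properties:

- It is nonnegative and $\lambda$-smooth, so $(H')^2\le2\lambda H$.
- For $k<K$, on $[\rho^{1/4}e_k,e_k]$ we have $H'=0$ and $H\ge c_\rho\lambda e_k^2$.
- It vanishes on $(-\infty,\rho^{-1/4}e_K]$.

For $j\ge0$, put $T_j=3P\lceil(j+3)P^{1/4}\rceil$. Choose $J$ so that

$$\sum_{j>J}bT_je_{K+j}\le(\rho^{-1/4}-1)e_K. \tag{10}$$

Then choose $n\ge c^2/\gamma^2$ so large that $b(KP+\sum_{j\le J}T_j)$ independent uniform draws from $\{1,\dots,n\}$ are distinct with probability at least $0.9$.

Let $\varphi$ be the odd function whose derivative equals $1$ on $[0,1/4]$, decreases linearly to $0$ on $[1/4,3/4]$, and vanishes beyond. Thus $|\varphi|\le1/2$. For $x=(z,y)\in\mathbb R^n\times\mathbb R$, with $\bar z$ the mean of the $z_i$, define

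$$F=\sum_iH(z_i),\qquad\Lambda=-c\bar z-\gamma y,\qquad f=F+(F+\Delta)\,\varphi\Big(\frac\Lambda{F+\Delta}\Big).$$

A sample consists of a uniform index $i$ and an independent uniform sign $\varsigma$. Its loss is

$$\ell(x,(i,\varsigma))=f(x)+c(\bar z-z_i)+c\varsigma y.$$

Start at the origin.

**The assumptions hold.** The noise has squared norm at most $2c^2\le\sigma^2$. We have $f(0)=0$ and $f\ge(F-\Delta)/2\ge-\Delta/2$, with equality at $z=0$ and large $y$. The gradient of $f$ is bounded and locally Lipschitz. With $u=\Lambda/(F+\Delta)$, almost everywhere

$$\nabla^2f=\big(1+\varphi(u)-u\varphi'(u)\big)\nabla^2F+\frac{\varphi''(u)}{F+\Delta}(\nabla\Lambda-u\nabla F)(\nabla\Lambda-u\nabla F)^\top .$$

Here $|\varphi(u)-u\varphi'(u)|\le1/2$, and $|\varphi''|\le2$ with support in $[-1,1]$. Also $\|\nabla F\|^2\le2\lambda F$ and $\|\nabla\Lambda\|^2\le2\gamma^2$. Hence $\|\nabla^2f\|\le9.5\lambda+8\gamma^2/\Delta\le L$ for large $P$.

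By Lemma 1 with $R$ large, we may enforce the bound $G$ and assume that the entries of $D_t$ lie in $[1-\zeta,1]$, where $\zeta=\min\{\gamma/c,1-\rho^{1/4}\}$.

**One step.** In the region $\mathcal R=\{|\Lambda|\le(F+\Delta)/4\}$ we have

$$f=F+\Lambda,\qquad \ell=F-cz_i-\gamma y+c\varsigma y,\qquad \|\nabla f\|^2\ge\gamma^2=\frac{\sigma^2\log P}{576\,bP}.$$

It suffices to show that the iterates stay in $\mathcal R$ with probability at least $1/2$.

Let $\bar\varsigma_t$ be the mean sign in minibatch $t$. A stage-$k$ step from a point of $\mathcal R$ with $\nabla F=0$ satisfies

$$\Lambda(x_{t+1})-\Lambda(x_t)=a_k\gamma(c\bar\varsigma_t+\iota_t),\qquad|\iota_t|\le\gamma+\zeta c+\frac{c^2}{n\gamma}\le3\gamma. \tag{11}$$

**Stages $k<K$.** Let $\mathcal E_1$ be the event that the first $b(KP+\sum_{j\le J}T_j)$ sampled indices are distinct. It has probability at least $0.9$.

On $\mathcal E_1$, argue by induction from the origin. Each step moves $b$ new coordinates from $0$ into $[\rho^{1/4}e_k,e_k]$ and leaves the other $z_i$ fixed. Thus $\nabla F$ remains zero, and $F$ increases by at least $bc_\rho\lambda e_k^2\ge8a_k\gamma c$. By (11), $\Lambda$ changes by at most $2a_k\gamma c$.

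Consequently $|\Lambda|\le F/4$ and $f\ge0$ throughout the stage. It sets no record, lasts exactly $P$ steps, and rewinds to the origin.

**Stages $k\ge K$.** Consider an auxiliary run that starts stage $K$ at the origin at step $KP+1$. It uses the same samples and accumulator, but the linear loss $-cz_i-\gamma y+c\varsigma y$, whose mean is $\Lambda$. For $R$ large, the bounds on $D_t$, and hence (11), hold throughout this run. On $\mathcal E_1$, it agrees with the true run for as long as

$$\max_iz_i\le\rho^{-1/4}e_K\qquad\text{and}\qquad|\Lambda|\le\Delta/4. \tag{12}$$

We show that, with sufficient probability, (12) holds forever.

Divide each auxiliary stage into *attempts*. An attempt starts with the counter at zero, so that the iterate equals $x^{\rm best}$. It ends at a cut, or at the first record at least $2P$ steps later, whichever comes first. It lasts at most $3P$ steps.

Let $Z_m$ be the sum of the $bm$ signs in the $m$ minibatches following the start of an attempt. Suppose that

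$$Z_m\ge\frac{6\gamma Pb}c=\frac12\sqrt{bP\log P}\qquad\text{for all }P\le m\le2P. \tag{13}$$

Unless a cut has already occurred, (11) shows that the objective after each of these steps is at least its value at the start of the attempt. None of them sets a record, so the attempt ends in a cut.

By the Berry–Esseen theorem, whose error here is $O(P^{-1/2})$,

$$\Pr\Big[Z_P\ge\sqrt{bP}\,\big(\tfrac12\sqrt{\log P}+2\big)\Big]=P^{-1/8-o(1)}.$$

Independently, Kolmogorov's inequality gives $\max_{P\le m\le2P}|Z_m-Z_P|\le2\sqrt{bP}$ with probability at least $3/4$. For large $P$, (13) therefore has conditional probability at least $P^{-1/4}$ in every attempt.

It follows that every stage ends almost surely, and that stage $K+j$ lasts more than $T_j$ steps with probability at most $e^{-(j+3)}$. Let $\mathcal E_2$ be the event that no stage exceeds its budget $T_j$. Then $\Pr[\mathcal E_2]\ge0.9$.

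On $\mathcal E_1\cap\mathcal E_2$, each $z_i$ is pushed at most once during stages $K,\dots,K+J$, by at most $e_K$. All later pushes total at most the left side of (10). Rewinding only restores earlier values, so the first condition in (12) holds forever.

For the second condition, let $M_j$ be the largest absolute partial sum of $c\bar\varsigma_t$ over the $T_j$ steps following the start of stage $K+j$. Doob's inequality gives $\mathbb EM_j\le2c\sqrt{T_j/b}$. Each stage starts at a point visited in the preceding one. So on $\mathcal E_2$, (11) gives

$$\sup_t|\Lambda(x_t)|\le Y:=\sum_{j\ge0}a_K\rho^j\gamma\,(M_j+3\gamma T_j),$$

where the supremum includes points discarded by rewinding. Since $a_K=O(\gamma)$,

$$\mathbb EY=O\big(\gamma^2P^{5/8}+\gamma^3P^{5/4}\big)\longrightarrow0 .$$

For large $P$, Markov's inequality gives $Y\le\Delta/4$ with probability at least $0.9$.

With probability at least $0.7$, all three events hold. The two runs then agree forever, and every iterate lies in $\mathcal R$. $\square$

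## E Auxiliary Lemmas

If $\|\nabla\ell\|_\infty\le M$, then $0\le v_{t,i}\le2M^2$ for both methods. For ADAM this is immediate. For YOGI, an increase starts below $g_{t,i}^2$ and adds at most $g_{t,i}^2$, while a decrease starts above $g_{t,i}^2$ and removes at most $g_{t,i}^2$.

**Lemma 1.** *Suppose that $\|\nabla\ell\|_\infty\le M$. For an integer $R\ge1$, define*

$$\ell_R(x^1,\dots,x^R,s)=\frac1R\sum_{j=1}^R\ell(\sqrt R\,x^j,s),$$

*and start every block at $x_1/\sqrt R$. This preserves the smoothness bound, the noise bound and the initial gap, and $\|\nabla\ell_R\|_\infty\le M/\sqrt R$. Under Algorithm 1 the blocks remain equal. The points $\sqrt R\,x_t^1$ follow (4) for $\ell$, with diagonal matrices $D_t$ whose entries lie in*

$$\Big[\big(1+\sqrt2M/(\epsilon\sqrt R)\big)^{-1},\ 1\Big].$$

*At points with equal blocks, the two problems have the same objective value and gradient norm.*

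*Proof.* The gradient in block $j$ is $R^{-1/2}\nabla\ell(\sqrt R\,x^j,s)$. This gives the claims on smoothness, noise and norms. The claims on values follow from the definition. The blocks receive identical updates, and multiplying one block's update by $\sqrt R$ gives (4). The range of $D_t$ follows from $0\le v_{t,i}\le2M^2/R$. $\square$

**Lemma 2.** *Let $H'(z)=\lambda\,\mathrm{dist}(z,w\mathbb Z)$, $\beta\in[0,1)$ and $a\lambda\le(1-\beta)/4$. Consider scalar sequences with*

$$m_t=\beta m_{t-1}+(1-\beta)(H'(z_t)-c_t),\qquad z_{t+1}=z_t-\alpha'_tm_t,$$

*where $c_t\ge0$ and $0\le\alpha'_t\le a$. Let $N_t\ge0$ be integers with $\alpha'_t(1-\beta)c_t\ge N_tw$. Suppose that some integer $j$ satisfies $z_{t_0}\ge jw$ and $\beta m_{t_0-1}\le(1+\beta)\lambda(z_{t_0}-jw)$. Then for all $t\ge t_0$,*

$$z_t\ge(j+N_{t_0}+\dots+N_{t-1})\,w.$$

*Proof.* Let $u_t$ be the left side minus the right side. We show by induction that $u_t\ge0$ and $\beta m_{t-1}\le(1+\beta)\lambda u_t$.

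Given these inequalities, $H'(z_t)\le\lambda u_t$, because $z_t-u_t\in w\mathbb Z$. Hence $m_t\le2\lambda u_t-(1-\beta)c_t$, and

$$u_{t+1}=u_t-\alpha'_tm_t-N_tw\ge(1-2a\lambda)u_t\ge\frac{1+\beta}2u_t\ge0.$$

Finally, $4\beta\le(1+\beta)^2$ gives $\beta m_t\le2\beta\lambda u_t\le(1+\beta)\lambda u_{t+1}$. $\square$

**Lemma 3.** *Assume (3), and let $\xi_t=g_t-\nabla f(x_t)$. Before any rewinding,*

$$f(x_{t+1})-f(x_t)\le\alpha_t\Big(-\frac7{16}Q_t+\langle u_t,\xi_t\rangle+c_t\|\xi_t\|^2\Big),$$

*where $Q_t,u_t,c_t$ are determined by the past and satisfy*

$$Q_t\ge\frac{\|\nabla f(x_t)\|^2}\chi,\qquad\|u_t\|^2\le Q_t,\qquad0\le c_t\le\min\Big\{\frac9{16},\ \nu\sqrt{Q_t}+L\alpha_t\Big\}.$$

*Proof.* As in [1], compare $v_t$ with $\bar v=\beta_2v_{t-1}$ for ADAM, or with $\bar v=v_{t-1}$ for YOGI. Drop the index $t$, and put $q=\nabla f(x_t)$ and $E_i=\epsilon/(\sqrt{\bar v_i}+\epsilon)\in[1/\chi,1]$.

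Both methods satisfy $|v_i-\bar v_i|\le(1-\beta_2)g_i^2$, so $|\sqrt{v_i}-\sqrt{\bar v_i}|\le\sqrt{1-\beta_2}\,|g_i|$. Since $\nu G\le1/4$,

$$|D_i-E_i|\le\nu|g_i|E_i\le\frac{E_i}4,\qquad D_i^2\le D_i\le\frac54E_i .$$

By smoothness,

$$f(x_{t+1})-f(x_t)\le-\alpha\sum_iE_iq_ig_i+\alpha\sum_iE_ir_ig_i^2,\qquad r_i:=\nu|q_i|+\frac58L\alpha\le\frac9{16}.$$

Substitute $g=q+\xi$, and set

$$Q=\sum_iE_iq_i^2,\qquad u_i=E_iq_i(2r_i-1),\qquad c=\max_iE_ir_i.$$

The stated bounds follow from $|2r_i-1|\le1$, $1/\chi\le E_i\le1$ and $E_i|q_i|\le\sqrt Q$. $\square$
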